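\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Qd}{Q_{\mathrm{det}}}
\newcommand{\Qr}{Q_{\mathrm{rand}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with\\ Training and Communication in 8-bit Floating Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Berg, Acar and Zhou showed that federated averaging converges on smooth convex losses, up to a quantization floor, when both training and communication use 8-bit floating point (FP8). We give a short, self-contained proof of their theorem. It rests on two facts: deterministic rounding returns a nearest grid point, and the expected squared distance after stochastic rounding is a convex function of the input. The proof needs no case analysis of the FP8 grid, no recursion for the client drift and no smoothness. For the same algorithm and learning rate, it gives the original rate with explicit constants and with both smoothness-dependent terms removed.
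\end{abstract}

\section{Introduction}

Federated learning \cite{mcmahan} trains a model on devices whose computing power and bandwidth are limited. A short number format saves on both. The algorithm FP8FedAvg-UQ of Wang, Berg, Acar and Zhou \cite{wang} therefore rounds the weights to FP8 in three places: before each gradient evaluation, on the uplink, and on the downlink.

Their main theorem \cite[Theorem 4.1, restated as Theorem C.1]{wang} concerns convex $L$-smooth losses on $\R^d$, stochastic gradients with second moment at most $G^2$, and quantization scales at most $S$. After $T$ rounds of $U$ local steps, started at distance $\Delta$ from a minimizer, it bounds the expected objective gap by
\begin{equation}\label{eq:old}
O\left(\frac{\Delta^2+G^2U}{\sqrt{TU}}+\frac{UG^2L}{T}+\frac{GU^{2.5}S\sqrt d\,L}{\sqrt T}+S\sqrt d\,G\right).
\end{equation}
Their proof first bounds the rounding error in three cases, using divisibility and monotonicity of the FP8 spacings. It inserts this bound into a recursion for the squared client drift, unrolls the recursion, and converts drift into loss through smoothness. We know of no other proof of the theorem.

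In this work we show that these steps can be avoided. Our contributions are the following.
\begin{enumerate}
\item We control local training by the triangle inequality. A client starts on the grid, so its rounding error never exceeds the distance it has travelled.
\item We measure progress at the broadcast model instead of the full-precision server model. One use of Jensen's inequality then covers both aggregation and downlink rounding, and neither adds an error term.
\item We obtain the bound $(\Delta^2+3G^2U)/(2\sqrt{TU})+S\sqrt d\,G$, which implies \eqref{eq:old}. The initial model may lie on or off the grid.
\end{enumerate}

\section{Related Work}

\subsection{Convergence of Federated Averaging}

Bounding the client drift by the sum of the local step lengths is a standard device; see Stich \cite{stich}. Rahimi and Kalogerias \cite{rahimi} prove an $O(1/\sqrt T)$ rate for unquantized federated averaging on convex, possibly nonsmooth losses, and identify the objective that a given participation law induces. Zheng, Shen and Chen \cite{zheng} treat quantized uplink and downlink weights, with a precision that grows during training. The analysis of \cite{wang} keeps the precision fixed, also quantizes local training, and follows the drift method of Karimireddy et al.\ \cite{scaffold}.

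\subsection{Optimization with Rounded Weights}

The closest single-machine work is that of Li et al.\ \cite{li}. On a uniform grid, they bound the variance of stochastic rounding linearly in the step size and derive a floor of order $S\sqrt d\,G$. Wang et al.\ extend this variance bound to FP8. Our inequality \eqref{eq:var} is their bound, with a one-line proof. Recent single-machine studies include Kim and Park \cite{kim} on stochastic rounding for quadratics, and Eamaz \cite{eamaz} on straight-through training, where a shift is used to balance rounding errors.

Unbiased rounding to adjacent grid points is the scalar case of the dual quantization of Pag\`es and Wilbertz \cite{pages}. That it preserves convexity in one dimension is known in that literature; see also Jourdain and Pag\`es \cite{jourdain}. The expectation of a loss under random rounding also serves as a training objective in \cite{lotion}. We apply the convexity property to the squared distance in order to eliminate the downlink error.

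\section{Method}

We recall FP8FedAvg-UQ in the form analysed in \cite[Appendices A and C]{wang}. As there, only weights are quantized, the range parameters are not learned, no clipping occurs, and the optional server-side optimization is not used.

\subsection{Preliminaries}

Client $k\in\{1,\dots,K\}$ holds $n_k$ of the $n$ training examples and has loss $F_k:\R^d\to\R$. The objective is $F=\sum_k\frac{n_k}{n}F_k$, and $w_*$ is a minimizer. All norms are Euclidean.

\begin{assumption}[Convexity]\label{a:convex}
Every $F_k$ is convex and differentiable.
\end{assumption}

\begin{assumption}[Bounded Unbiased Gradients]\label{a:grad}
For all $k$ and $w$,
\[
\E_\xi\nabla F_k(w;\xi)=\nabla F_k(w),\qquad \E_\xi\|\nabla F_k(w;\xi)\|^2\le G^2 .
\]
\end{assumption}

By Jensen's inequality $\|\nabla F_k\|\le G$, so every $F_k$, and hence $F$, is $G$-Lipschitz.

\subsection{Floating Point Grids}

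\begin{definition}[Quantization]\label{d:q}
A grid is a product $\Gamma=\Gamma_1\times\dots\times\Gamma_d$ of subsets of $\R$ without accumulation points. For $y\in\conv\Gamma$, let $y_i^-\le y_i\le y_i^+$ be the closest points of $\Gamma_i$ below and above $y_i$; both equal $y_i$ if $y_i\in\Gamma_i$. The $i$-th coordinate of $\Qd(y)$ is the nearer of the two, with ties broken by any fixed rule. The $i$-th coordinate of $\Qr(y)$ is a random element of $\{y_i^-,y_i^+\}$ with mean $y_i$.
\end{definition}

The FP8 quantizers of \cite{wang} have this form.\footnote{We use the unbiased rounding probabilities of \cite[Appendix C.1]{wang}, which correspond to a threshold drawn uniformly from $[0,1]$.} With $m$ mantissa bits and exponent bias $b$, the scale is $s_i=2^{1-b-m}$ for $|y_i|<2^{2-b}$, and $s_i=2^{j-b-m}$ for $2^{j-b}\le|y_i|<2^{j+1-b}$ with $j\ge2$. The endpoints of each range are multiples of its scale. Hence $s_i\lfloor y_i/s_i\rfloor$ and $s_i\lceil y_i/s_i\rceil$ are the neighbouring FP8 numbers $y_i^-$ and $y_i^+$, and they differ by at most $s_i$.

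\begin{assumption}[Bounded Quantization Scales]\label{a:scale}
Every vector $y$ quantized during the run lies in $\conv\Gamma$ and satisfies $y_i^+-y_i^-\le S$ for all $i$.
\end{assumption}

\subsection{Overall algorithm}

Fix an initial model $w_1$ and a learning rate $\eta>0$. In round $t$, the server broadcasts
\[
x_t=\Qr(w_t)
\]
to a random set $\mathcal P_t$ of $P$ clients. Each $k\in\mathcal P_t$ performs $U$ steps of quantization-aware training,
\begin{equation}\label{eq:local}
v^k_{t,1}=x_t,\qquad v^k_{t,u+1}=v^k_{t,u}-\eta\,\nabla F_k\bigl(\Qd(v^k_{t,u});\xi^k_{t,u}\bigr),\qquad u=1,\dots,U,
\end{equation}
and uploads a stochastic rounding of $w^k_{t+1}=v^k_{t,U+1}$. The server forms
\[
w_{t+1}=\sum_{k\in\mathcal P_t}\lambda_t^k\,\Qr(w^k_{t+1}),\qquad \lambda_t^k=\frac{n_k}{\sum_{j\in\mathcal P_t}n_j}.
\]
We put $\lambda_t^k=0$ for $k\notin\mathcal P_t$. Each client selection, minibatch and stochastic rounding uses fresh independent randomness.

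\begin{assumption}[Unbiased Participation]\label{a:part}
$\E\lambda_t^k=n_k/n$ for all $k$ and $t$.
\end{assumption}

The setting of \cite[Appendix C]{wang} has $n_k=n/K$ and uniformly sampled clients. It satisfies this assumption, since $\E\lambda_t^k=\frac PK\cdot\frac1P$. Remark \ref{r:sizes} treats unequal sizes.

\section{Convergence analysis and its consequences}

We state the theorem and the single-round estimate here. The Appendix contains the complete proof.

\begin{theorem}[Convergence of FP8FedAvg-UQ]\label{thm:main}
Let Assumptions \ref{a:convex}--\ref{a:part} hold, let $\Delta=\|w_1-w_*\|$, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. For every $\eta>0$,
\[
\E\bigl[F(\Qr(w_\tau))-F(w_*)\bigr]\le\frac{\Delta^2}{2\eta UT}+\frac32\eta UG^2+S\sqrt d\,G .
\]
For the learning rate $\eta=1/\sqrt{TU}$ used in \cite{wang}, the right-hand side equals
\begin{equation}\label{eq:new}
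\frac{\Delta^2+3G^2U}{2\sqrt{TU}}+S\sqrt d\,G .
\end{equation}
\end{theorem}

\textbf{Proof Structure.} We follow the squared distance from the grid point $x_t$ to a reference point $z$. The usual expansion of a stochastic gradient step handles local training (Lemma \ref{l:local}). The uplink adds one rounding variance. Aggregation and the downlink together add nothing (Lemma \ref{l:comm}). This gives the following estimate, in which $\E_t$ conditions on $x_t$ and on all earlier rounds, but not on $\mathcal P_t$.

\begin{lemma}[Single Round]\label{l:round}
Under Assumptions \ref{a:convex}--\ref{a:part}, for every $z\in\R^d$, possibly depending on $x_1$,
\[
\E_t\|x_{t+1}-z\|^2\le\|x_t-z\|^2-2\eta U\bigl(F(x_t)-F(z)\bigr)+3\eta^2U^2G^2+\eta US\sqrt d\,G .
\]
\end{lemma}

The theorem follows by summing over $t$ with $z=w_*+x_1-w_1$. The remarks below are not used in the proof.

\begin{remark}
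The bound \eqref{eq:new} implies \eqref{eq:old} for every $L\ge0$, and its numerical constants do not depend on the number format. The $U^{2.5}$ term in \eqref{eq:old} comes from bounding the squared error of $\Qd$ by the variance of $\Qr$, an estimate linear in $\eta$. The nearest-point inequality \eqref{eq:near} shows that this squared error has mean at most $\eta^2U^2G^2$.
\end{remark}

\begin{remark}
Over the grids of Definition \ref{d:q}, the floor is optimal within a factor of two. Take $\Gamma=S\mathbb Z^d$ and $F_k(w)=G\sqrt{\varepsilon^2+\|w-c\|^2}$ with $c=(S/2,\dots,S/2)$ and $\varepsilon>0$. Every grid point then has objective gap at least $G(S\sqrt d/2-\varepsilon)$.
\end{remark}

\begin{remark}
The shift of $z$ accounts for the first broadcast, which is not covered by \cite[Lemma 1]{wang} when $w_1\notin\Gamma$. For constant losses and $G=0$, that lemma asserts $\E\|w_2-w_*\|^2\le\Delta^2$. In this case, however, $w_2=x_1$, so the left side exceeds $\Delta^2$ by the rounding variance. Theorem \ref{thm:main} shows that \eqref{eq:old} holds nonetheless.
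\end{remark}

\begin{remark}\label{r:sizes}
For arbitrary $n_k$, Assumption \ref{a:part} holds when a $P$-element set $\mathcal P$ is selected with probability $\sum_{j\in\mathcal P}n_j\big/\bigl(n\binom{K-1}{P-1}\bigr)$, as in Midzuno's scheme \cite{midzuno}. Indeed, each of the $\binom{K-1}{P-1}$ sets containing $k$ then contributes $n_k\big/\bigl(n\binom{K-1}{P-1}\bigr)$ to $\E\lambda_t^k$. This includes full participation, and it is uniform sampling when the sizes are equal.

Some condition on the sampling is necessary. Take $d=P=U=1$, $K=2$, $n_1=3n_2$, uniform sampling, $\Gamma=S\mathbb Z$, $w_1=0$, and $F_1(w)=F_2(-w)=\sqrt{1+(w-1)^2}$ with exact gradients. The law of $x_t$ is symmetric about $0$. Thus $\E F(x_t)=\frac12\E(F_1+F_2)(x_t)\ge\sqrt2>F(1)+0.1$ for all $t$, $\eta$ and $S$.
\end{remark}

\section{Conclusions and Future Work}

The convergence of FP8FedAvg-UQ follows from the elementary analysis of stochastic gradient descent on Lipschitz convex losses, together with two properties of rounding. Neither smoothness nor the arithmetic structure of FP8 plays a role, so the same proof applies to integer and other floating point formats. Like the original analysis, it uses one grid for all clients and rounds. Range parameters that are learned during training, and the server-side optimization of \cite{wang}, remain to be analysed.

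\appendix

\section{Quantization Function}

Let $y$ be as in Assumption \ref{a:scale}, let $x\in\Gamma$, and let $z\in\R^d$. Since $\Qd(y)$ is a grid point nearest to $y$,
\begin{equation}\label{eq:near}
\|\Qd(y)-y\|\le\|y-x\| .
\end{equation}
The $i$-th coordinate of $\Qr(y)$ has mean $y_i$ and variance $(y_i-y_i^-)(y_i^+-y_i)\le S^2/4$. The smaller of the two factors is at most $|y_i-x_i|$ and the larger is at most $S$. Therefore
\begin{equation}\label{eq:var}
\E\|\Qr(y)-z\|^2\le\|y-z\|^2+S\sum_i|y_i-x_i|\le\|y-z\|^2+S\sqrt d\,\|y-x\| .
\end{equation}

\section{Analysis of Local Quantization-Aware Training}

\begin{lemma}[Local Steps]\label{l:local}
Let $v_1,\dots,v_{U+1}$ be the iterates \eqref{eq:local} of client $k$, started at a fixed $v_1=x\in\Gamma$. Then $\E\|v_u-x\|\le(u-1)\eta G$ for all $u$, and for every $z\in\R^d$,
\[
\E\|v_{U+1}-z\|^2\le\|x-z\|^2-2\eta U\bigl(F_k(x)-F_k(z)\bigr)+3\eta^2U^2G^2 .
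\]
\end{lemma}

\begin{proof}
Each step has expected length at most $\eta G$, which gives the first claim. Put $q_u=\Qd(v_u)$. By \eqref{eq:near}, $\|q_u-v_u\|\le\|v_u-x\|$, and so $\|q_u-x\|\le2\|v_u-x\|$. Convexity at $q_u$, followed by the Lipschitz bound, gives
\begin{align*}
\langle\nabla F_k(q_u),v_u-z\rangle
&\ge F_k(q_u)-F_k(z)-G\|q_u-v_u\|\\
&\ge F_k(x)-F_k(z)-3G\|v_u-x\| .
\end{align*}
Expanding the square and using Assumption \ref{a:grad} and the first claim, we obtain
\begin{align*}
\E\|v_{u+1}-z\|^2
&\le\E\|v_u-z\|^2-2\eta\,\E\langle\nabla F_k(q_u),v_u-z\rangle+\eta^2G^2\\
&\le\E\|v_u-z\|^2-2\eta\bigl(F_k(x)-F_k(z)\bigr)+(6u-5)\eta^2G^2 .
\end{align*}
Sum over $u=1,\dots,U$, and note that $\sum_{u=1}^U(6u-5)=3U^2-2U\le3U^2$.
\end{proof}

\section{Convergence Analysis of FP8FedAvg-UQ}

\subsection{Lemma on Quantized Communication}

\begin{lemma}[Aggregation and Downlink]\label{l:comm}
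Fix $z\in\R^d$, finitely many $y^k\in\conv\Gamma$, and weights $\lambda^k\ge0$ with sum $1$. Then
\[
\E\Bigl\|\Qr\Bigl(\sum_k\lambda^k\Qr(y^k)\Bigr)-z\Bigr\|^2\le\sum_k\lambda^k\,\E\|\Qr(y^k)-z\|^2 .
\]
\end{lemma}

\begin{proof}
For $y\in\conv\Gamma$, let $\Phi(y)=\E\|\Qr(y)-z\|^2$. The contribution of coordinate $i$, as a function of $y_i$, is the piecewise linear interpolant of the parabola $(y_i-z_i)^2$ at the points of $\Gamma_i$. Its slope between consecutive points $a<a'$ is $a+a'-2z_i$, which increases from left to right. Thus $\Phi$ is convex, and $\Phi(y)=\|y-z\|^2$ for $y\in\Gamma$. The left-hand side of the lemma is therefore
\[
\E\,\Phi\Bigl(\sum_k\lambda^k\Qr(y^k)\Bigr)\le\sum_k\lambda^k\,\E\,\Phi\bigl(\Qr(y^k)\bigr)=\sum_k\lambda^k\,\E\|\Qr(y^k)-z\|^2 .\qedhere
\]
\end{proof}

\subsection{A Single Communication Round}

\begin{proof}[Proof of Lemma \ref{l:round}]
Condition on $x_t$, on the earlier rounds and on $\mathcal P_t$. This fixes $z$ and the weights $\lambda_t^k$. Given also the local models $w_{t+1}^k$, Lemma \ref{l:comm} and \eqref{eq:var} bound the expectation of $\|x_{t+1}-z\|^2$ by
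\[
\sum_{k\in\mathcal P_t}\lambda_t^k\Bigl(\|w_{t+1}^k-z\|^2+S\sqrt d\,\|w_{t+1}^k-x_t\|\Bigr).
\]
By Lemma \ref{l:local}, the mean of this quantity over the minibatches is at most
\[
\|x_t-z\|^2-2\eta U\sum_k\lambda_t^k\bigl(F_k(x_t)-F_k(z)\bigr)+3\eta^2U^2G^2+\eta US\sqrt d\,G .
\]
Averaging over $\mathcal P_t$ replaces $\lambda_t^k$ by $n_k/n$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $z=w_*+x_1-w_1$, so that $\|x_1-z\|=\Delta$. Take expectations in Lemma \ref{l:round}, sum over $t=1,\dots,T$, drop the nonnegative term $\E\|x_{T+1}-z\|^2$, and divide by $2\eta UT$. This gives
\[
\E\bigl[F(x_\tau)-F(z)\bigr]\le\frac{\Delta^2}{2\eta UT}+\frac32\eta UG^2+\frac12S\sqrt d\,G .
\]
Each coordinate of $x_1-w_1$ has mean zero and variance at most $S^2/4$. As $F$ is $G$-Lipschitz,
\[
\E\bigl[F(z)-F(w_*)\bigr]\le G\,\E\|x_1-w_1\|\le\frac12S\sqrt d\,G .
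\]
Adding the two inequalities proves the theorem, since $x_\tau=\Qr(w_\tau)$.
\end{proof}

\end{document}
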